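\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Long-term Memory for Experts/Bandits by Counting Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the long-term memory theorem of Zheng, Luo, Diakonikolas and Wang~\cite{zheng}. Consider $K$ experts, $T$ rounds, and a benchmark that switches $S-1$ times among $n$ experts. The theorem provides an efficient parameter-free algorithm whose regret is $\order(\sqrt{T(S\ln T+n\ln K)})$ on all losses and logarithmic on piecewise stochastic losses, with each expert charged according to its own gap. The known proof couples a static regret algorithm with many switching regret algorithms. Ours uses one linear update and no sub-routines, and consists of comparing a single weight with the total weight. We also recover the black-box form of the theorem under its original hypotheses. For sparse bandits, the same comparison gives a short proof of a stronger bound than that of~\cite{zheng}, with $\sqrt{nTK\ln K}$ in place of the term $nK^3\ln T$.
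\end{abstract}

\section{Introduction}

This paper gives short proofs of long-term memory guarantees for the expert problem~\cite{hedge} and the multi-armed bandit (MAB) problem~\cite{exp3}. In each of $T$ rounds, a learner picks one of $K$ actions and pays its loss. She then sees all $K$ losses in the expert problem, and only her own in MAB. Her switching regret is the amount by which her total loss exceeds that of a benchmark sequence of actions with at most $S-1$ switches.

For experts, Fixed-share~\cite{fixedshare} has switching regret $\order(\sqrt{TS\ln(TK)})$, and so pays $\ln K$ at every switch. Bousquet and Warmuth~\cite{mpp} showed that if the benchmark uses only $n$ distinct actions, then $\ln K$ need only be paid $n$ times. Their method, Mixing Past Posteriors, has since been reinterpreted and sharpened~\cite{sleep,mirror,robinson}. The question has also been studied for growing sets of experts~\cite{mourtada}, multiple tasks~\cite{multitask} and convex domains~\cite{assos}.

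Warmuth and Koolen~\cite{open} asked whether such guarantees are compatible with much smaller regret on stochastic data. Zheng et al.~\cite[Theorem~5]{zheng} answered the question with an algorithm that knows only $K$ and $T$ and has regret
\begin{align}
&\order\Big(\sqrt{T(S\ln T+n\ln K)}\Big) &&\text{in the adversarial setting,}\label{eq:adv}\\
&\order\Big(\sum\nolimits_{i}\frac{S_i\ln T+\ln K}{\alpha_i}\Big) &&\text{in the stochastic setting.}\label{eq:sto}
\end{align}
Here $i$ ranges over the benchmark's actions, $\alpha_i$ is the gap of action $i$, and $S_i-1$ counts the switches to or from $i$.\footnote{The statement in~\cite{zheng} has $\ln(K\ln T)$ in place of $\ln K$. The two forms are equivalent because $S_i\ge1$ and $S\ge n$.} Theirs is the only proof we know of. To produce an algorithm it needs four components: a static regret theorem with individual learning rates, a data-dependent switching regret theorem, the reduction from confidence-rated experts~\cite{blum}, and a bias in the losses that makes the errors of the two theorems cancel.

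\paragraph{Overview of our contributions.}
Our main observation is that none of these components is needed. Keep one weight for each action $i$ and learning rate $\eta$, write $r_t(i)$ for the instantaneous regret against $i$, and use
\[
p_t(i)\propto\sum_\eta \eta\,w_t(i,\eta),\qquad
w_{t+1}(i,\eta)=\big(1+\eta r_t(i)\big)\,w_t(i,\eta)+\frac1{T^2}\sum_{s\le t}w_s(i,\eta).
\]
The total weight grows by a factor of at most $e$ over the whole game. A single weight can skip any stretch of rounds at the cost of a factor $T^{2}$. These two facts are the proof. In more detail:

1. We prove \eqref{eq:adv} and \eqref{eq:sto} for this update, using no outside result beyond $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. (Sections~\ref{sec:update} and~\ref{sec:bobw})

2. Theorems~3 and~5 of~\cite{zheng} are stated for reductions that accept any suitable sub-routines. So that no generality is lost, we prove these statements too, by one short calculation. (Section~\ref{sec:blackbox})

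3. For MAB with sparse losses, comparing one weight with the total removes the hybrid regularizer, the stability analysis and the nine-case lemma behind~\cite[Theorem~8]{zheng}. The resulting algorithm has a better bound, as asked for in the conclusion of that paper. (Section~\ref{sec:bandit})

The ingredients of the update are known. The factor $1+\eta r_t(i)$, together with sampling in proportion to $\eta w$, is the form of Prod~\cite{prod} used in ML-Prod~\cite{mlprod} and iProd~\cite{squint}. The sum over the past is an unnormalized version of the uniform-past scheme of~\cite{mpp}. Accounting for each action on its own set of rounds is the viewpoint of~\cite{sleep,mourtada,zheng}. Koolen and van Erven~\cite{squint} already suggested combining their method with Fixed-share, and Neuteboom~\cite{neuteboom} adapted it to regret on intervals, in both cases without long-term memory. What we add is the combination and its direct analysis.

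\section{Preliminaries}

Let $[K]=\{1,\dots,K\}$ with $K\ge2$. We assume $T\ge100$, since for smaller $T$ the regret is bounded by a constant. In round $t$ the learner draws $I_t$ from a distribution $p_t$ on $[K]$. The environment, which sees the past but not $I_t$, chooses $\ell_t\in[-1,1]^K$. Put $r_t(i)=p_t^\top\ell_t-\ell_t(i)\in[-2,2]$. All of our proofs use the identity
\begin{equation}\label{eq:zero}
\sum_{i}a(i)\,r_t(i)=0\qquad\text{whenever the vector $a$ is a multiple of $p_t$.}
\end{equation}

Fix a benchmark $i_1,\dots,i_T$ with at most $S-1$ switches, whose set of actions $\calJ$ has size at most $n\le\min\{S,K\}$. The regret is $\Reg=\E[\sum_t\ell_t(I_t)-\ell_t(i_t)]\le2T$. For $i\in\calJ$, let $\calT_i=\{t:i_t=i\}$, and let $S_i$ be the number of maximal intervals of rounds on which $\one\{i_t=i\}$ is constant. Every switch involves two actions, so $\sum_{i\in\calJ}S_i\le n+2(S-1)\le3S$. We write
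\[
R_i=\sum_{t\in\calT_i}r_t(i),\qquad V_i=\sum_{t\in\calT_i}|r_t(i)|,\qquad L_i=S_i\ln T+\ln K,\qquad L=\sum_{i\in\calJ}L_i .
\]
Thus $\Reg=\sum_{i\in\calJ}\E[R_i]$, $\sum_{i\in\calJ}V_i\le2T$, and $L\le3S\ln T+n\ln K$.

\paragraph{Stochastic setting.}
The adversarial setting places no further restriction on the losses. In the stochastic setting of~\cite{zheng}, each $i\in\calJ$ has a gap $\alpha_i>0$ with $\E_t[\ell_t(j)-\ell_t(i)]\ge\alpha_i$ for all $t\in\calT_i$ and $j\ne i$. Here $\E_t$ conditions on the history before round $t$. Necessarily $\alpha_i\le2$.

\paragraph{Learning rates.}
We use the same grid as~\cite{zheng}, namely $G=\{2^j/\sqrt T:j=0,1,\dots\}\cap(0,1/5]$. Its size $M$ satisfies $M=\order(\ln T)$ and $M\le T$. In particular, $\ln(KM)\le L_i$.

\section{A Direct Approach to the Expert Problem}\label{sec:expert}

We first bound the regret of our update against each action separately, and then deduce the main theorem. The last subsection treats the black-box reductions and is not needed for the first two.

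\subsection{A single update with long-term memory}\label{sec:update}

\begin{algorithm}[t]
\caption{Prod with a Share of the Past}\label{alg:main}
\textbf{Initialize}: $w_1(i,\eta)=1$ for all $i\in[K]$ and $\eta\in G$\\
\For{$t=1,\dots,T$}{
Draw $I_t\sim p_t$, where $p_t(i)\propto\sum_{\eta\in G}\eta\,w_t(i,\eta)$, and observe $\ell_t$\\
Set $w_{t+1}(i,\eta)=(1+\eta r_t(i))\,w_t(i,\eta)+T^{-2}\sum_{s=1}^t w_s(i,\eta)$ for all $i,\eta$\label{line:update}
}
\end{algorithm}

Algorithm~\ref{alg:main} needs only $K$ and $T$. Its weights stay positive because $|\eta r_t(i)|\le2/5$. With running sums, it takes $\order(K\ln T)$ time per round and the same amount of space. Its guarantee is the following (see Appendix~\ref{app:key} for the proof).

\begin{lemma}\label{lem:key}
On every loss sequence, for all $i\in\calJ$ and $\eta\in G$, Algorithm~\ref{alg:main} satisfies
\[
\prod_{t\in\calT_i}\big(1+\eta r_t(i)\big)\le eKM\,T^{2S_i},
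\qquad\text{and hence}\qquad
R_i\le\frac{4L_i}{\eta}+\eta\sum_{t\in\calT_i}r_t(i)^2 .
\]
\end{lemma}

The first inequality shows where the memory comes from. When the benchmark returns to action $i$, the weight resumes from the value it had when the benchmark left, up to a factor $T^2$. The factor $K$ therefore appears only once, in the final comparison with the total weight.

\subsection{Best of both worlds}\label{sec:bobw}

Bounds of this kind adapt to stochastic losses by the self-bounding argument of~\cite{mlprod,anh}. We record it in a form where every learning rate in the analysis is deterministic (see Appendix~\ref{app:tune}).

\begin{lemma}\label{lem:tune}
Let $C\ge5$. Suppose that on every loss sequence an algorithm satisfies
\begin{equation}\label{eq:star}
R_i\le C\Big(\frac{L_i}{\eta}+\eta V_i\Big)\qquad\text{for all $i\in\calJ$ and all $\eta\in G$ with $\eta\le1/10$.}
\end{equation}
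Then $\Reg\le21C\sqrt{TL}$ in the adversarial setting, and $\Reg\le16C^2\sum_{i\in\calJ}L_i/\alpha_i$ in the stochastic setting.
\end{lemma}

Since $r_t(i)^2\le2|r_t(i)|$, Lemma~\ref{lem:key} gives \eqref{eq:star} with $C=5$. This proves the main theorem.

\begin{theorem}\label{thm:main}
For every benchmark with at most $S-1$ switches among at most $n$ actions, Algorithm~\ref{alg:main} has regret
\begin{itemize}
\item $\Reg=\order\big(\sqrt{T(S\ln T+n\ln K)}\big)$ in the adversarial setting;
\item $\Reg=\order\big(\sum_{i\in\calJ}(S_i\ln T+\ln K)/\alpha_i\big)$ in the stochastic setting.
\end{itemize}
\end{theorem}

Zheng et al.\ also analyze Mixing Past Posteriors, with a doubling trick~\cite[Appendix~B.4]{zheng}. That version takes $S$ and $n$ as input, and its stochastic bound has $\min_i\alpha_i$ in place of each $\alpha_i$, because all actions share one learning rate and one variance term. In Algorithm~\ref{alg:main} the multiplicative step preserves the total weight exactly, so there is no shared variance term and each action can be analyzed at its own rate.

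\subsection{The black-box reductions}\label{sec:blackbox}

\begin{algorithm}[t]
\caption{The Two Reductions of~\cite{zheng} in a Common Form}\label{alg:red}
\textbf{Input}: a set $H$ of rates, an algorithm $\calA$ over $[K]\times H$, and algorithms $\calA_{i,\eta}$ over $\{0,1\}$\\
\For{$t=1,\dots,T$}{
Let $\pi_t$ be the distribution of $\calA$, and $z_t(i,\eta)$ the probability that $\calA_{i,\eta}$ puts on $1$\\
Draw $I_t\sim p_t$, where $p_t(i)\propto\sum_{\eta\in H}\pi_t(i,\eta)z_t(i,\eta)$ (any $p_t$ if all these sums vanish)\\
Give $\calA$ the losses $c_t(i,\eta)=-z_t(i,\eta)r_t(i)$\\
Give each $\calA_{i,\eta}$ the losses $\big(0,\;5\eta v_t(i)-r_t(i)\big)$
}
\end{algorithm}

Algorithm~\ref{alg:red} has two versions. The \emph{tuned} version~\cite[Algorithm~1]{zheng} uses $v_t(i)=1$ and the single rate $\min\{1/5,\sqrt{(S\ln T+n\ln K)/T}\}$. The \emph{parameter-free} version~\cite[Algorithm~2]{zheng} uses $v_t(i)=|r_t(i)|$ and $H=G$. We ask the following of the sub-routines, for some constant $C_0$.

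\begin{condition}\label{con:static}
On losses $c_t$ with entries in $[-2,2]$, algorithm $\calA$ satisfies, for every pair $(i,\eta)$,
\[
\sum_t\big(\pi_t^\top c_t-c_t(i,\eta)\big)\le\frac{C_0\ln(K|H|)}{\eta}+\eta\sum_t\big(|\pi_t^\top c_t|+|c_t(i,\eta)|\big).
\]
\end{condition}

\begin{condition}\label{con:switch}
On losses $h_t\in[-3,3]^2$, the distributions $q_t$ of $\calA_{i,\eta}$ satisfy, for every $s\in[T]$ and every binary sequence $b_1,\dots,b_T$ with at most $s-1$ switches,
\[
\sum_t\big(q_t^\top h_t-h_t(b_t)\big)\le\frac{C_0\,s\ln T}{\eta}+\eta\sum_t\Big(|h_t(b_t)|+\sum_{b\in\{0,1\}}q_t(b)|h_t(b)|\Big).
\]
\end{condition}

By the triangle inequality, every alternative allowed in Conditions~1--3 of~\cite{zheng} implies the corresponding condition above. The next theorem therefore contains their Theorems~3 and~5 (see Appendix~\ref{app:red} for the proof).

\begin{theorem}\label{thm:red}
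Under Conditions~\ref{con:static} and~\ref{con:switch}, the tuned version of Algorithm~\ref{alg:red} achieves \eqref{eq:adv}, and the parameter-free version achieves both \eqref{eq:adv} and \eqref{eq:sto}.
\end{theorem}

The cancellation in this proof is built into the reductions and is due to~\cite{zheng}. Our savings here are modest: both versions and all forms of the conditions are handled at once, and no data-dependent rate is chosen.

\section{Long-term Memory for Sparse Bandits}\label{sec:bandit}

Now suppose that the learner observes only $\ell_t(I_t)$, and that each $\ell_t$ has at most $\rho\ge1$ nonzero entries. For this problem, \cite[Theorem~8]{zheng} gives an algorithm with regret
\begin{equation}\label{eq:old}
\order\Big((\rho S)^{1/3}(nT)^{2/3}+n\sqrt{T\rho\ln K}+nK^3\ln T\Big).
\end{equation}
That algorithm multiplies a weight $w_t(i)$ by a confidence $z_t(i)$. It learns the weights from biased losses, using the hybrid regularizer of~\cite{bubeck}.

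\begin{algorithm}[t]
\caption{Exponential Weights with Updated Confidences}\label{alg:bandit}
\textbf{Input}: $\eta>0$, $\delta\in(0,1]$, $\beta\in(0,\frac1{2K}]$\\
\textbf{Initialize}: $w_1(i)=z_1(i)=1$ for all $i\in[K]$\\
\For{$t=1,\dots,T$}{
Draw $I_t\sim\tilde p_t$, where $\tilde p_t(i)=(1-K\beta)p_t(i)+\beta$ and $p_t(i)\propto w_t(i)z_t(i)$\\
Set $\hat\ell_t(i)=\one\{I_t=i\}\,\ell_t(i)/\tilde p_t(i)$ and $\hat r_t(i)=p_t^\top\hat\ell_t-\hat\ell_t(i)$ for all $i$\\
Let $1/z_{t+1}(i)$ be the point of $[1,1/\delta]$ nearest to $1/z_t(i)-\eta\hat r_t(i)$\label{line:z}\\
Set $w_{t+1}(i)=w_t(i)\exp\big(\beta z_{t+1}(i)\hat r_t(i)\big)$\label{line:w}
}
\end{algorithm}

Algorithm~\ref{alg:bandit} keeps their confidences: Line~\ref{line:z} is their one-sided log-barrier step in closed form. For the weights it uses plain exponential weights with uniform exploration, as in Exp3~\cite{exp3}. The point is that Line~\ref{line:w} uses the \emph{updated} confidence $z_{t+1}(i)$. The variance of the estimates then enters only through the total weight, where it is averaged under $p_t$ and is at most $2\rho$ in expectation. We obtain the following (see Appendix~\ref{app:bandit}).

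\begin{theorem}\label{thm:bandit}
With $\delta=\min\big\{1,(\frac{\rho S}{nT})^{1/3}\big\}$, $\eta=\delta/\rho$ and $\beta=\min\big\{\frac1{2K},\sqrt{\frac{n\ln K}{(K+n\rho)T}}\big\}$, Algorithm~\ref{alg:bandit} satisfies
\[
\Reg\le9(\rho S)^{1/3}(nT)^{2/3}+4\sqrt{n(K+n\rho)T\ln K}
\]
for all $\rho$-sparse losses and every benchmark with at most $S-1$ switches among at most $n$ actions.
\end{theorem}

This implies the bound \eqref{eq:old}. Indeed, the square root is at most $n\sqrt{T\rho\ln K}+\sqrt{nTK\ln K}$, and $a^{3/4}b^{1/4}\le a+b$ gives
\[
\sqrt{nTK\ln K}\le(nT)^{2/3}+(K\ln K)^2\le(nT)^{2/3}+K^3 .
\]
For constant $n$ and $\rho$, our bound is sublinear whenever $S=o(T)$ and $K\ln K=o(T)$, whereas \eqref{eq:old} needs $K^3\ln T=o(T)$. For example, at $S=K=T^{3/4}$ it is $\order(T^{11/12})$, while both \eqref{eq:old} and the usual bound $\order(\sqrt{TKS\ln(TK)})$ of~\cite{exp3} exceed $T$.

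\section{Conclusion}

Adding a small share of the past to unnormalized Prod gives long-term memory and adaptation to stochastic losses together, and the proof only compares one weight with the total. The same comparison shortens and strengthens the known analysis for sparse bandits. We do not know whether the term $S^{1/3}T^{2/3}$ in Theorem~\ref{thm:bandit} is necessary.

\appendix

\section{Proofs for Section~\ref{sec:expert}}

The first two subsections form the complete proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Let $W_t=\sum_{i,\eta}w_t(i,\eta)$. By \eqref{eq:zero} we have $\sum_{i,\eta}\eta\,w_t(i,\eta)r_t(i)=0$, so summing Line~\ref{line:update} gives
\[
W_{t+1}=W_t+T^{-2}(W_1+\dots+W_t).
\]
Thus $W_t$ is increasing, and therefore $W_{t+1}\le(1+1/T)W_t$. Since $W_1=KM$, no weight up to time $T+1$ exceeds $eKM$.

Now fix $i$ and $\eta$, and write $w_t=w_t(i,\eta)$. All terms in Line~\ref{line:update} are positive, so
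\[
w_{t+1}\ge\big(1+\eta r_t(i)\big)w_t
\qquad\text{and}\qquad
w_t\ge T^{-2}w_s\quad\text{for } s\le t.
\]
The set $\calT_i$ consists of at most $S_i$ intervals. Starting from $w_1=1$, use the second inequality to jump to the start of each interval, and the first to cross it. With $\tau=\max\calT_i$, this yields
\[
T^{-2S_i}\prod_{t\in\calT_i}\big(1+\eta r_t(i)\big)\le w_{\tau+1}\le eKM .
\]
For the second claim, take logarithms, use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and note that $1+\ln(KM)+2S_i\ln T\le4L_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tune}}\label{app:tune}

\begin{proof}
For every real $\lambda\in(0,1/10]$ we have
\begin{equation}\label{eq:all}
R_i\le C\Big(\frac{2L_i}{\lambda}+\lambda V_i\Big).
\end{equation}
If $\lambda\ge1/\sqrt T$, this follows from \eqref{eq:star} at the grid point in $(\lambda/2,\lambda]$. Otherwise it follows from \eqref{eq:star} at $\eta=1/\sqrt T>\lambda$, where $\eta V_i\le2\sqrt T\le L_i/\eta$.

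\emph{Adversarial setting.}
If $L>T$, then $\Reg\le2T\le2\sqrt{TL}$. Otherwise, sum \eqref{eq:all} over $i\in\calJ$ with $\lambda=\frac1{10}\sqrt{L/T}$ to get $\Reg\le C(2L/\lambda+2\lambda T)\le21C\sqrt{TL}$.

\emph{Stochastic setting.}
For $t\in\calT_i$, the formula $r_t(i)=\sum_{j\ne i}p_t(j)(\ell_t(j)-\ell_t(i))$ shows that
\[
|r_t(i)|\le2\big(1-p_t(i)\big)\le\frac{2}{\alpha_i}\E_t[r_t(i)].
\]
Hence $\E[V_i]\le2\E[R_i]/\alpha_i$. Taking expectations in \eqref{eq:all} with $\lambda=\alpha_i/(4C)\le1/10$ gives $\E[R_i]\le8C^2L_i/\alpha_i+\E[R_i]/2$. Rearrange and sum over $i\in\calJ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}\label{app:red}

\begin{proof}
Fix $i\in\calJ$ and $\eta\in H$, with $\eta\le1/10$ in the parameter-free version, and drop both from the notation. Put $b_t=\one\{i_t=i\}$ and $g_t=5\eta v_t-r_t$. In both versions, $|r_t|\le2v_t$ and $|g_t|\le\min\{3,3v_t\}$. By \eqref{eq:zero} we have $\pi_t^\top c_t=0$. The two conditions therefore give
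\[
\sum_t z_tr_t\le\frac{C_0L_i}{\eta}+2\eta\sum_tz_tv_t,
\qquad
\sum_t(z_t-b_t)g_t\le\frac{C_0L_i}{\eta}+3\eta\sum_t(z_t+b_t)v_t .
\]
The left sides add up to $R_i+5\eta\sum_t(z_t-b_t)v_t$, so
\[
R_i\le\frac{2C_0L_i}{\eta}+8\eta\sum_{t\in\calT_i}v_t .
\]
In the parameter-free version this gives \eqref{eq:star} with $C=\max\{2C_0,8\}$, and Lemma~\ref{lem:tune} applies. In the tuned version it sums to $\Reg\le2C_0L/\eta+8\eta T$, which gives \eqref{eq:adv} if $\eta<1/5$. If $\eta=1/5$, then \eqref{eq:adv} already follows from $\Reg\le2T$.
\end{proof}

\section{Proofs for Section~\ref{sec:bandit}}\label{app:bandit}

Here $r_t$ and $R_i$ are defined from $p_t$, although the learner samples from $\tilde p_t$. Since $\|\tilde p_t-p_t\|_1\le2K\beta$, we have $\Reg\le2K\beta T+\sum_{i\in\calJ}\E[R_i]$. Given the past and $\ell_t$, the estimate $\hat r_t(i)$ has mean $r_t(i)$. Identity \eqref{eq:zero} also holds for $\hat r_t$. We need one lemma for the weights and one for the confidences.

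\begin{lemma}\label{lem:w}
For every $i\in[K]$, we have $\E\big[\sum_tz_{t+1}(i)\hat r_t(i)\big]\le\frac{\ln K}{\beta}+2\rho(\beta+2\eta)T$.
\end{lemma}

\begin{lemma}\label{lem:z}
For every $i\in[K]$, every $u\in[\delta,1]$ and every interval $I$ of rounds, we have $\sum_{t\in I}(u-z_{t+1}(i))\hat r_t(i)\le\frac1{\eta\delta}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
If $\delta=1$ or $\beta=1/(2K)$, the claimed bound is at least $2T$, so assume neither holds. Fix $i\in\calJ$, and let $u_t=1$ on $\calT_i$ and $u_t=\delta$ elsewhere. Apply Lemma~\ref{lem:z} on each of the $S_i$ intervals where $u_t$ is constant, and add Lemma~\ref{lem:w}:
\[
\E[R_i]-2\delta T\le\E\Big[\sum_tu_t\hat r_t(i)\Big]\le\frac{S_i}{\eta\delta}+\frac{\ln K}{\beta}+2\rho(\beta+2\eta)T .
\]
Summing over $i\in\calJ$ and substituting $\eta=\delta/\rho$ gives
\[
\Reg\le\Big(\frac{3\rho S}{\delta^2}+6n\delta T\Big)+\Big(\frac{n\ln K}{\beta}+2\beta(K+n\rho)T\Big).
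\]
The two brackets equal $9(\rho S)^{1/3}(nT)^{2/3}$ and $3\sqrt{n(K+n\rho)T\ln K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Write $z=z_t(i)$, $z'=z_{t+1}(i)$, $\hat r=\hat r_t(i)$ and $x=\beta\hat r$. Since $\hat r=\hat\ell_t(I_t)\,(p_t(I_t)-\one\{I_t=i\})$ and $\tilde p_t(I_t)\ge\beta$, we have $|x|\le1$. By Line~\ref{line:z}, $|z'-z|=zz'\,|1/z-1/z'|\le\eta z|\hat r|$. Using $e^a\le1+a+a^2$ for $|a|\le1$, and $0<z'\le1$, we obtain
\[
e^{z'x}\le1+z'(x+x^2)\le1+z(x+x^2)+2|x|\,\eta z|\hat r|=1+\beta z\hat r+\beta(\beta+2\eta)z\hat r^2 .
\]
Multiply by $w_t(i)$, sum over $i$, and let $W_t=\sum_iw_t(i)$. The linear term vanishes by \eqref{eq:zero}, and $w_t(i)z_t(i)\le W_t\,p_t(i)$. Therefore
\[
\ln\frac{W_{t+1}}{W_t}\le\beta(\beta+2\eta)\sum_ip_t(i)\hat r_t(i)^2\le\beta(\beta+2\eta)\sum_ip_t(i)\hat\ell_t(i)^2,
\]
where the last step bounds a variance by a second moment. Given the past and $\ell_t$, the last sum has mean $\sum_ip_t(i)\ell_t(i)^2/\tilde p_t(i)\le2\rho$. Hence $\E[\ln W_{T+1}]\le\ln K+2\rho\beta(\beta+2\eta)T$. Finally, $\beta\sum_tz_{t+1}(i)\hat r_t(i)=\ln w_{T+1}(i)\le\ln W_{T+1}$.
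\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:z}]
This is the usual mirror descent inequality, also used in~\cite{zheng}. Drop the index $i$, and put $y_t=1/z_t$ and $f(y)=uy-\ln y$, so that $f'(y_{t+1})=u-z_{t+1}$. We have
\[
(u-z_{t+1})(y_t-\eta\hat r_t-y_{t+1})\ge0,
\]
because the second factor can be negative only when $z_{t+1}=1$, and positive only when $z_{t+1}=\delta$. By convexity of $f$,
\[
\eta(u-z_{t+1})\hat r_t\le f'(y_{t+1})(y_t-y_{t+1})\le f(y_t)-f(y_{t+1}).
\]
The sum over $I$ telescopes, and it is at most $1/\delta$ because $|f'|\le1$ on $[1,1/\delta]$.
\end{proof}

\end{document}
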